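# When Data Mixing Matters for In-Context Learning: Bayes Optimality and Ties for Transformers with MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are pretrained on mixtures of data sources without being told where each context comes from. Existing high-dimensional theory for attention with an MLP head stops after one gradient step or treats a single source. It therefore does not say what error training reaches on a mixture, or which mixing weights are good. We answer both questions for multi-head linear attention followed by an MLP, with the heads and the readout trained together by noisy SGD. For all mixing weights outside finitely many hyperplanes, $O(d^2)$ contexts and a number of steps independent of the dimension $d$ suffice to approach the Bayes error on every source at once. The benchmark is the best function of the attention statistics when the source is revealed. The only possible exceptions are *tied* mixtures, at which a linear Transformer serves several sources equally well. These exceptions do occur. For sources with orthogonal task subspaces we derive an exact mixing law: the error on a source depends on the weights only through the number of sources that share its weight. The uniform mixture, which is also the test distribution, is then the unique worst choice.

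## 1 Introduction

A pretrained Transformer can solve a new task from demonstrations placed in its input, an ability known as *in-context learning* (ICL) [2]. Pretraining data is assembled from many sources, and their proportions affect the final model [3]. A theory of ICL should explain how one network serves several sources and how the proportions should be chosen.

Linear attention is well understood [4–7]. It applies one linear rule to every context, so it must compromise between sources and cannot capture nonlinear tasks. Demir and Doğan [1] added a multilayer perceptron (MLP) head and a mixture of sources. They related the model obtained after one gradient step to a polynomial model and studied the mixing ratio experimentally. Two questions remain:

*(i) Can gradient training make such a model optimal for all sources at once? (ii) Once the model is trained that far, how does its error depend on the mixture?*

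We study these questions with context length proportional to $d$ and sample size proportional to $d^2$, as in [1]. We classify the points at which training can settle. At each of them the sources split into groups, and each group shares one attention rule. A group can contain several sources only if their weights satisfy an equalization condition, which we call a tie.

Our contributions are the following.

1. We prove that, for almost every mixture, joint training approaches the source-aware Bayes error on every source. It needs no source labels, router or layerwise schedule.
2. For every mixture, we give a finite and explicit list of the errors at which training can end.
3. We derive an exact mixing law for orthogonal task subspaces. The gap between equal and distinct weights can be nearly the whole label variance.

## 2 Related Work

**In-context learning with Transformers.** Zhang et al. [4] and Lu et al. [5] analyze linear attention on linear tasks. Letey et al. treat general task covariances [6] and nonlinear targets [7]. Bai et al. [8] and Pathak et al. [9] construct Transformers that select an algorithm or a mixture component in context, without proving that gradient training finds them. Yang et al. [10] analyze gradient flow for a mixture of two linear classification problems.

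**Nonlinear MLPs in Transformers.** Kim and Suzuki [11] and Oko et al. [12] place the MLP before attention. Apart from [1], the closest work is that of Gu, Xu and Zdeborová [13]. They train one head and then a scalar readout on a single source. They give replica predictions and a rigorous large-sample formula, which for equal training and test lengths is the isotropic case of our $e_s(q_s)$. Xu et al. [14] prove Gaussian limits for attention matrices of small operator norm and study weak recovery. We use a Gaussian limit of the same kind. To our knowledge, no earlier result shows that training attains the Bayes error of this architecture on an unlabelled mixture.

**Data mixing and symmetry.** Medvedev et al. [15] and Dai and Zheng [16] explain through per-source learning curves why training and test weights should differ. Kawata et al. [17] train an explicit mixture of experts in phases, on clusters with separated means. Our sources all have mean zero. Symmetry is known to obstruct SGD for nongeneric staircase functions [18], and nonuniform frequencies can help compositional learning [19]. Our tie condition is related to the maximin effects of Meinshausen and Bühlmann [20].

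**Saddle points.** Bietti et al. [21] study a linear projection followed by a flexible link. Escape by perturbation is analyzed in [22]. Daneshmand et al. [23] observed that noise correlated with the negative curvature gives dimension-free escape times. We build on this idea, and show that perturbing the readout alone is enough in our model.

## 3 Problem formulation

### 3.1 Data model

There are $S$ sources, and source $s$ is drawn with probability $\rho_s>0$. Given $s$, we draw a task $\xi\sim\mathcal N(0,\Xi_s)$. Then, independently for $i\le\ell+1$,
$$x_i\sim\mathcal N(0,X_s),\qquad t_i=\frac{\xi^\top x_i}{(\xi^\top X_s\xi)^{1/2}},\qquad y_i=\phi_s(t_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\Delta_s^2).$$
This is the zero-mean model of [1], with the index $t_i$ normalized to unit variance. We write $(x,t,y)$ for the query, $i=\ell+1$, and $\mathbb E_s$ for expectation under source $s$.

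Put $m_s=\mathbb E_sy^2$, $c_{s,j}=\mathbb E[\phi_s(t)\mathrm{He}_j(t)]$ and $c_s=c_{s,1}$. Here $\mathrm{He}_j$ is the $j$-th probabilist's Hermite polynomial.

### 3.2 Transformer model

**Linear attention.** In the usual reduced form [4], a head with matrix $\Theta\in\mathbb R^{d\times d}$ outputs the Frobenius product $\langle\Theta,H\rangle$, where
$$H=xu^\top,\qquad u=\frac{\sqrt d}{\ell}\sum_{i\le\ell}y_ix_i .$$
Let $U_s=\mathbb E_s[uu^\top]$ and $V_s=\mathbb E_s[yH]$. The covariance operator of $H$ is $C_s:\Theta\mapsto X_s\Theta U_s$. The best linear Transformer for a set $B$ of sources is
$$\Theta_B=\Big(\sum_{s\in B}\rho_sC_s\Big)^{-1}\sum_{s\in B}\rho_sV_s. \tag{1}$$

**Transformer with a nonlinear MLP.** We use $p$ heads $\Gamma=(\Gamma_1,\dots,\Gamma_p)$, a residual connection from the query, and $k$ neurons:
$$z=\big(\langle\Gamma_j,H\rangle\big)_{j\le p}+Wx,\qquad \hat y=N_w(z)=\frac1{\sqrt k}\sum_{i\le k}w_i\tanh(a_i^\top z+b_i). \tag{2}$$
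The embedding $W\in\mathbb R^{p\times d}$ has $\mathcal N(0,1/d)$ entries, $a_i\sim\mathcal N(0,I_p/p)$ and $b_i\sim\mathcal N(0,1)$. These are independent and stay fixed. In [1], attention and the first MLP layer are merged into one matrix. We keep its rows in the factored form $\sum_ja_{ij}\Gamma_j$.

**Training procedure.** The trained parameters are $\theta=(w,\Gamma)$. We start at $\theta_0=(0,\Gamma^0)$, where $\Gamma^0$ has independent $\mathcal N(0,d^{-2})$ entries. The objective is the squared loss with weight decay toward the initialization:
$$L(\theta)=\tfrac12\mathbb E(y-\hat y)^2+\tfrac\lambda2\|\Gamma-\Gamma^0\|^2+\tfrac\mu2\|w\|^2,\qquad \lambda=\frac1{\log p},\quad \mu=e^{-\log^2p}.$$
Let $\hat L_\tau$ be its empirical version on a fresh batch of $n=\lceil\kappa d^2\rceil$ contexts. For $\tau<T$,
$$\theta_{\tau+1}=\theta_\tau-\eta\nabla\hat L_\tau(\theta_\tau)+\varsigma\,(\zeta_\tau,0),\qquad \zeta_\tau\sim\mathcal N(0,I_k),\quad \varsigma^2=\frac{\eta}{kT}. \tag{3}$$
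The output is $\theta_{\tau^*}$, with $\tau^*$ uniform on $\{0,\dots,T-1\}$.

### 3.3 Evaluating ICL performance

We track each error $\mathcal E_s(\theta)=\mathbb E_s(y-\hat y)^2$. Their uniform average is the ICL error of [1]. The results are expressed through the strictly decreasing function
$$e_s(q)=m_s-\sum_{j\ge0}\frac{c_{s,j}^2}{j!}\,q^j,\qquad q\in[0,1].$$
This is the least error in predicting $y$ from a variable that is jointly Gaussian with $t$ and has squared correlation $q$ with it.

## 4 Main results

We first state the assumptions and identify the best possible error. We then show what training achieves, and finally solve a family of mixtures exactly. Throughout, $\mathrm{tr}=\mathrm{Tr}/d$.

### 4.1 Assumptions

**Assumption 4.1 (Proportional limit).** As $d\to\infty$, $\ell/d\to\alpha\in(0,\infty)$. The quantities $S,\rho_s,\phi_s,\Delta_s$ are fixed.

**Assumption 4.2 (Covariances).** For a constant $K$, the eigenvalues of $X_s$ and the nonzero eigenvalues of $\Xi_s$ lie in $[1/K,K]$, and $\operatorname{rank}\Xi_s\ge d/K$. The normalized trace of every fixed product of these matrices converges.

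The matrices need not commute. The last condition ensures that the limits below exist, and it always holds along a subsequence.

**Assumption 4.3 (Target function).** Each $\phi_s$ is Lipschitz, and $c_s\ne0$.

**Assumption 4.4 (Distinguishable sources).** Let $\nu_s=\lim\mathrm{tr}(X_s)(1+\mathrm{tr}\,U_s)$ and $\mathsf G_{ss'}=\lim\mathrm{Tr}(C_sC_{s'})/d^2$. If a nonzero $v\in\mathbb R^S$ sums to zero and is supported on sources with a common value of $\nu_s$, then $v^\top\mathsf Gv>0$.

Here $\nu_s$ is the initial variance of a coordinate of $z$. Sources with the same variance must have affinely independent covariances $C_s$. For two sources, it suffices that $C_1$ and $C_2$ differ in normalized Hilbert–Schmidt norm in the limit.

These four assumptions are in force from now on.

### 4.2 Bayes optimality

Call a nonempty set $B$ of sources **tied** if neither $\lim\langle\Theta_B,V_s\rangle$ nor $\lim\langle\Theta_B,C_s\Theta_B\rangle$ depends on $s\in B$. In words, the output of the linear Transformer (1) has the same variance, and the same covariance with the label, on every source in $B$. Singletons are always tied. For $s\in B$, put
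$$q_{s,B}=\lim\langle\Theta_B,V_s\rangle/c_s^2,\qquad q_s=q_{s,\{s\}}.$$
With $\Omega_s=X_s^{1/2}\Xi_sX_s^{1/2}/\mathrm{tr}(X_s\Xi_s)$, Appendix A gives
$$q_s=\lim\mathrm{tr}\big[c_s^2\Omega_s^2\,(c_s^2\Omega_s+\tfrac{m_s}{\alpha}I)^{-1}\big]\in(0,1). \tag{4}$$

**Lemma 4.5 (Bayes error).** *On source $s$, the least error over all measurable functions of $(x,\,u,\,\ell^{-1}\sum_{i\le\ell}y_i^2)$ converges to $e_s(q_s)$.*

*Proof.* The overlap of two posterior samples of the task converges to $q_s$. See Appendix B. ∎

The bound applies to (2) and to the architecture of [1], at any width and with any training. It holds even when the source is revealed. It does not apply to predictors that use the full context.

Let $\Pi_w$ be the projection onto the readout coordinates. Let $P_-$ be the spectral projection of $\nabla^2L(\theta)$ onto $(-\infty,-\delta)$. Call $\theta$ **$\delta$-stable** if
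$$L(\theta)\le L(\theta_0)+1,\qquad \max_j\|\Gamma_j\|_{\rm op}\le\delta,\qquad \|\nabla L(\theta)\|\le\delta,\qquad \|P_-\Pi_w\|_{\rm op}\le\delta .$$
The last condition permits negative curvature, provided that the readout noise barely excites it.

**Lemma 4.6 (Training reaches stable points).** *Fix $p,k$, the weights $(a_i,b_i)$ and $\delta>0$. For all small $\eta$,*
$$\lim_{T\to\infty}\limsup_{\kappa\to\infty}\limsup_{d\to\infty}\mathbb P\big(\text{no $\delta$-stable point lies within distance $\delta$ of }\theta_{\tau^*}\big)=0 .$$

*Proof.* On a typical time window the iterates move at most linearly. An excited unstable direction would make them move exponentially. See Appendix C. ∎

Say that $\theta$ has an **$\varepsilon$-tied profile** if the sources can be partitioned into tied sets $B$ such that
$$|\mathcal E_s(\theta)-e_s(q_{s,B})|\le\varepsilon\qquad\text{for every part $B$ and every } s\in B .$$

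**Lemma 4.7 (Classification of stable points).** *Let $\varepsilon>0$ and let $p$ be large enough. For almost every sequence $(a_i,b_i)_{i\ge1}$ and all large $k$, there is $\delta>0$ with the following property. With probability tending to one as $d\to\infty$, every $\delta$-stable point has an $\varepsilon$-tied profile.*

*Proof.* Most heads are nearly unused. Stability with respect to them forces $\mathbb E[(y-\hat y)\psi(z)H]\approx0$ for polynomials $\psi$ (Appendix D). This condition makes the readout optimal on each source separately, and it forces sources that share an attention rule to be tied (Appendix E). ∎

**Theorem 4.8 (Error after training).** *For every mixture $\rho$ and every $\varepsilon>0$, there is $p_0$ such that, for $p\ge p_0$,*
$$\lim_{k\to\infty}\limsup_{\eta\to0}\limsup_{T\to\infty}\limsup_{\kappa\to\infty}\limsup_{d\to\infty}\mathbb P\big(\theta_{\tau^*}\text{ has no $\varepsilon$-tied profile}\big)=0. \tag{5}$$

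*Proof.* Condition on $(a_i,b_i)$ and apply Lemma 4.7 with $\varepsilon/2$. The errors are Lipschitz on bounded sets, uniformly in $d$ (Appendix C). Decrease $\delta$ until a move of size $\delta$ changes them by at most $\varepsilon/2$, and apply Lemma 4.6. The reverse Fatou lemma removes the conditioning. ∎

None of $p,k,\eta,T,\kappa$ depends on $d$. Training therefore uses $O(d^2)$ contexts in total.

**Corollary 4.9 (Almost every mixture is optimal).** *Suppose $\rho$ lies outside a certain union of at most $2^S-S-1$ proper linear subspaces of $\mathbb R^S$. Then, in the limit (5),*
$$|\mathcal E_s(\theta_{\tau^*})-e_s(q_s)|\le\varepsilon\quad\text{for all }s$$
*with probability tending to one. For two sources, at most one mixing ratio is excluded.*

*Proof.* Let $\gamma_s(\Theta)=2\langle\Theta,V_s\rangle-\langle\Theta,C_s\Theta\rangle$. By (1),
$$\sum_{s\in B}\rho_s\big(\gamma_s(\Theta_B)-\gamma_s(\Theta)\big)=\sum_{s\in B}\rho_s\langle\Theta-\Theta_B,C_s(\Theta-\Theta_B)\rangle. \tag{6}$$
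Fix $B$ with $|B|\ge2$. Suppose it is tied under both $\rho$ and $\rho'$, with solutions $\Theta_B$ and $\Theta_B'$. Then $\gamma_s(\Theta_B)$ and $\gamma_s(\Theta'_B)$ have limits $\gamma$ and $\gamma'$ that do not depend on $s\in B$.

Applying (6) in both directions gives $\gamma=\gamma'$. Since $C_s$ is bounded below (Lemma A.1), it also gives $\|\Theta_B-\Theta_B'\|\to0$. So every $\rho'$ that ties $B$ lies in the subspace
$$\Big\{v\in\mathbb R^S:\ \Big\|\sum_{s\in B}v_s(V_s-C_s\Theta_B)\Big\|\to0\Big\}.$$
If this subspace is proper, exclude it. Otherwise $\|\Theta_B-\Theta_{\{s\}}\|\to0$ for each $s\in B$, and so $q_{s,B}=q_s$. ∎

The corollary quantifies what the MLP contributes. On source $s$, its limiting gain over the best linear Transformer for the whole mixture $[S]=\{1,\dots,S\}$ is
$$\sum_{j\ne1}\frac{c_{s,j}^2}{j!}q_s^j+\lim\big\langle\Theta_{[S]}-\Theta_{\{s\}},\,C_s(\Theta_{[S]}-\Theta_{\{s\}})\big\rangle .$$
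The first term comes from learning the link, and the second from removing interference between sources.

Isotropic tasks are covered. The absence of feature learning for such tasks in the experiments of [1] thus does not persist under (2)–(3).

By (6), a tied $\Theta_B$ asymptotically maximizes $\min_{s\in B}\gamma_s$. Ties can therefore occur only at maximin weights, which are the weights that protect the worst-served source of a linear model.

### 4.3 An exact mixing law

We now show that ties cause a loss. Let $P_1,\dots,P_S$ project onto mutually orthogonal subspaces of dimension $d/S$. Take $X_s=I$ and $\Xi_s=P_s$, with a common link and noise level, and drop the index from $c_s,m_s,e_s$. Assumption 4.4 holds because $\mathsf G$ is a constant matrix plus $c^4S\,I$.

**Theorem 4.10 (Mixing law).** *In this family, let $n_s=|\{s':\rho_{s'}=\rho_s\}|$ and*
$$\mathcal E_s^\infty(\rho)=e\Big(\frac{\alpha Sc^2}{\alpha Sc^2+m\,n_s}\Big).$$

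*(a) For every $\varepsilon>0$ and all large $p$, the probability that $\max_s|\mathcal E_s(\theta_{\tau^*})-\mathcal E_s^\infty(\rho)|>\varepsilon$ vanishes in the limit (5).*

*(b) Fix any $p\ge3$, $k$, $\eta\le1/2$ and $\kappa>0$. Train on mixtures $\rho'=\rho'(d)\to\rho$ for $T=o\big(\log\frac1{d^{-1}+\|\rho'-\rho\|}\big)$ steps. Then $\mathcal E_s(\theta_{\tau^*})\ge\mathcal E_s^\infty(\rho)-o_{\mathbb P}(1)$ as $d\to\infty$.*

*Proof.* Part (b) is proved in Appendix F, and it gives the lower bound in (a). By (1) and (S3),
$$q_{s,B}=\frac{\alpha Sc^2\rho_s}{\alpha Sc^2\rho_s+m\sum_{s'\in B}\rho_{s'}}.$$
This is strictly increasing in $\rho_s$ across $B$. A tied set containing $s$ therefore has equal weights and at most $n_s$ elements. Theorem 4.8 gives the upper bound. ∎

In this family, training is Bayes optimal on all sources if and only if the weights are pairwise distinct. The uniform mixture is the unique maximizer of the ICL error.

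For example, take noiseless linear tasks with $S=100$ and $\alpha=0.1$. Uniform weights give error $10/11$, and any distinct weights give $1/11$. With $\alpha=S^{-1/2}$ and $S\to\infty$, the two errors tend to $1$ and $0$.

Part (b) shows that exact ties survive $o(d^2\log d)$ contexts. For a fixed training budget, it also shows that the loss extends to a neighbourhood of each tie.

## 5 Conclusion

Joint training of attention heads and an MLP readout learns the best attention rule and link for each source, together with the ability to choose among them in context. With a large enough budget of order $d^2$, the mixing weights affect the final error only through ties.

Our constants come partly from compactness and are not explicit. The proof uses readout noise and decay toward the initialization, and it does not cover covariance spikes that grow with $d$. We prove that ties cause a loss only for the family of Section 4.3. Whether longer training breaks them remains open.

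## References

1. S. Demir, Z. Doğan. How data mixing shapes in-context learning: Asymptotic equivalence for Transformers with MLPs. NeurIPS 2025.
2. T. Brown et al. Language models are few-shot learners. NeurIPS 2020.
3. J. Ye et al. Data mixing laws: Optimizing data mixtures by predicting language modeling performance. ICLR 2025.
4. R. Zhang, S. Frei, P. Bartlett. Trained Transformers learn linear models in-context. JMLR, 2024.
5. Y. M. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. PNAS, 2025.
6. M. Letey, J. Zavatone-Veth, Y. M. Lu, C. Pehlevan. Pretrain–test task alignment governs generalization in in-context learning. ICLR 2026.
7. M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761.
8. Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. NeurIPS 2023.
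9. R. Pathak, R. Sen, W. Kong, A. Das. Transformers can optimally learn regression mixture models. ICLR 2024.
10. H. Yang, Z. Wang, J. D. Lee, Y. Liang. Transformers provably learn two-mixture of linear classification via gradient flow. ICLR 2025.
11. J. Kim, T. Suzuki. Transformers learn nonlinear features in context: Nonconvex mean-field dynamics on the attention landscape. ICML 2024.
12. K. Oko, Y. Song, T. Suzuki, D. Wu. Pretrained Transformer efficiently learns low-dimensional target functions in-context. NeurIPS 2024.
13. H. Gu, Y. Xu, L. Zdeborová. In-context learning of single-index targets: Comparing kernel and feature learners. arXiv:2610.01712.
14. Y. Xu, M. Sagitova, L. Zdeborová, F. Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858.
15. M. Medvedev, K. Lyu, Z. Li, N. Srebro. Shift is good: Mismatched data mixing improves test performance. arXiv:2510.25108.
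16. R. Dai, S. Zheng. Explaining data mixing scaling laws. arXiv:2606.08167.
17. R. Kawata, K. Matsutani, Y. Kinoshita, N. Nishikawa, T. Suzuki. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. ICML 2025.
18. E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022.
19. Z. Wang, X. Dang, J. D. Lee, K. Lyu. The power of power law: Asymmetry enables compositional reasoning. Preprint, 2026.
20. N. Meinshausen, P. Bühlmann. Maximin effects in inhomogeneous large-scale data. Annals of Statistics, 2015.
21. A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.
22. C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.
23. H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. ICML 2018.

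## Deferred proofs

Appendix A describes the attention output. Appendices B and C prove Lemmas 4.5 and 4.6. Appendices D and E prove Lemma 4.7, and Appendix F proves Theorem 4.10(b).

## Notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random quantity. The constant $C$ may change from line to line and never depends on $d$. A sequence of matrices is *flat* if its Frobenius norm is bounded and its operator norm tends to zero. We abbreviate $N=N_w$ and $R=y-N(z)$.

The *Gaussian surrogate*, with expectation $\mathbb E^\circ$, is defined as follows. Under each source, $(t,H,x)$ is replaced by a centered Gaussian family with the same covariance. Then $y$ and $z$ are formed as before.

## A Distribution of the attention output

Fix a source and drop its index. Define
$$\omega=\frac{X^{1/2}\xi}{\|X^{1/2}\xi\|},\qquad \bar u=\frac{X^{-1/2}u}{\sqrt d},\qquad \hat c=\frac1\ell\sum_{i\le\ell} y_it_i,\qquad \hat m=\frac1\ell\sum_{i\le\ell} y_i^2.$$
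Splitting the whitened inputs along $\omega$ gives
$$\bar u=\hat c\,\omega+(\hat m/\ell)^{1/2}(I-\omega\omega^\top)g_1,\qquad \omega=\Omega^{1/2}g_0/\|\Omega^{1/2}g_0\|. \tag{S1}$$
Here $g_0,g_1\sim\mathcal N(0,I_d)$ and $(\hat c,\hat m)$ are independent. Hence
$$\sqrt d\,\omega=\gamma_1\Omega^{1/2}g_0,\qquad \sqrt d\,\bar u=\gamma_2\Omega^{1/2}g_0+\gamma_3g_1, \tag{S2}$$
with random scalars $(\gamma_1,\gamma_2,\gamma_3)\to(1,c,\sqrt{m/\alpha})$ in probability.

We have $\gamma_1\le2$ except with probability $e^{-d/C}$. For unit $v$ and $r\ge2$, it follows that $\|\sqrt d\,v^\top\omega\|_r\le C\sqrt r$. Also $\|\hat c\|_r+\|\hat m\|_r\le Cr$, so $\|v^\top u\|_r\le Cr^{3/2}$.

Uniform integrability gives $d\,\mathbb E[\omega\omega^\top]=\Omega+o(1)$ in operator norm. By (S1), in the same norm,
$$U=X^{1/2}\big(c^2\Omega+\tfrac m\alpha I\big)X^{1/2}+o(1),\qquad \sqrt d\,V=c^2X^{1/2}\,d\,\mathbb E[\omega\omega^\top]X^{1/2}=c^2X^{1/2}\Omega X^{1/2}+o(1). \tag{S3}$$
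This proves (4). The other limits in Section 4 exist by Assumption 4.2, after approximating the inverse in (1) uniformly by polynomials.

**Lemma A.1.** *Let $f,f'$ be matrices and $v$ a vector, all deterministic and of bounded norm.*

*(i) For $r\ge2$, $\|\langle f,H\rangle\|_r\le Cr^2\|f\|$. For large $d$, $C^{-1}I\preceq C_s\preceq CI$. The matrix $V_s=c_s\mathbb E_s[tH]$ is flat and positive semidefinite, with trace at least $\sqrt d/C$. The query $x$ is uncorrelated with $(t,H)$.*

*(ii) Given the task and the demonstrations, $(t,H,x)$ is centered Gaussian. The conditional covariances of $t$ with $\langle f,H\rangle$ and with $v^\top x$ differ from their means by $o_{\mathbb P}(1)$. If $f$ is flat, the same holds for those of $\langle f,H\rangle$ with $\langle f',H\rangle$ and with $v^\top x$.*

*(iii) Fix $p$, let $W$ be bounded, and let $f$ and all heads be flat. Suppose $\chi(z,y)$ and its local Lipschitz constant are bounded by a fixed polynomial. Then*
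$$\mathbb E_s\chi-\mathbb E_s^\circ\chi\to0,\qquad \mathbb E_s[\chi\langle f,H\rangle]-\mathbb E^\circ_s[\chi\langle f,H\rangle]\to0,\qquad \|\mathbb E_s[\chi H]\|_{\rm op}\to0 .$$

*Proof.* (i) Given $u$, the variable $x^\top fu$ is Gaussian with variance at most $K\|fu\|^2$. Minkowski's inequality over the rows of $f$ gives the moment bound. The rest follows from (S3) and $\mathbb E\omega=\mathbb Eu=0$.

(ii) The four covariances are $\omega^\top X^{1/2}fu$, $v^\top X^{1/2}\omega$, $u^\top f^\top Xf'u$ and $v^\top Xfu$. The second and fourth tend to zero in $L^2$.

By (S2), the other two are combinations of forms $g_i^\top Mg_j$, with coefficients that converge to constants. Each $M$ has bounded nuclear norm and vanishing Frobenius norm. Each form therefore has bounded mean and vanishing variance. Uniform integrability finishes the argument.

(iii) Gaussian expectations of these functions are uniformly continuous on bounded sets of covariance matrices. The first two claims thus follow from (ii) and the moment bounds.

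In the same way, for unit $v$ the conditional expectation of $\chi\,v^\top x$ is a constant plus $o(1)$ in $L^2$. Multiply it by $v'^\top u$ for unit $v'$, and use $\mathbb Eu=0$. This gives $v^\top\mathbb E_s[\chi H]v'\to0$ for every sequence of unit vectors $v,v'$. ∎

## B The Bayes error

Let $\omega,\omega'$ be conditionally independent copies of $\omega$ given $(\bar u,\hat m)$. Since $x$ is independent of these variables, the Hermite expansion shows that the least error is
$$m-\mathbb E\sum_jc_{s,j}^2(\omega^\top\omega')^j/j!\,.$$
It suffices to prove $\omega^\top\omega'\to q_s$ in probability.

Round the nonzero eigenvalues of $\Omega$ to a grid of mesh $d^{-2/3}$. The Kullback–Leibler divergence between the original and the rounded law $\mathcal N(0,\Omega)$ is $O(d^{-1/3})$. So the law of the data changes by $o(1)$ in total variation. By truncating $y$, the least error also changes by $o(1)$.

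We may thus assume that $\Omega$ has $O(d^{2/3})$ eigenspaces, with projections $Q_i$ and dimensions $d_i$. Let $\Pi$ project onto the span of the vectors $Q_i\bar u$.

Given $(\bar u,\hat m)$, the law of $\omega$ is invariant under orthogonal maps of each eigenspace that fix $Q_i\bar u$. Consequently,
$$\mathbb E\big(\omega^\top(I-\Pi)\omega'\big)^2\le\sum_i\frac2{d_i}\,\mathbb E\|Q_i\omega\|^4\le\frac Cd .$$

Put $M=c\,\Omega(c^2\Omega+\frac m\alpha I)^{-1}$ and $v=\omega-M\bar u$. The variables $Z_i=(d/d_i)\|Q_i\Pi v\|^2$ are bounded in $L^2$. By (S2) and the law of large numbers, uniformly over blocks with $d_i\ge d^{1/6}$,
$$\frac d{d_i}\,v^\top Q_i\bar u=o_{\mathbb P}(1),\qquad \frac d{d_i}\|Q_i\bar u\|^2\ge\frac m\alpha-o_{\mathbb P}(1).$$
So $\mathbb EZ_i\to0$ uniformly on those blocks. The other blocks have total dimension $O(d^{5/6})$. Hence $\mathbb E\|\Pi v\|^2=\sum_i(d_i/d)\mathbb EZ_i\to0$.

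Since $M\bar u$ lies in the range of $\Pi$, both $\Pi\omega$ and $\Pi\omega'$ equal $M\bar u+o_{\mathbb P}(1)$. Finally, (S2) and (4) give $\|M\bar u\|^2\to q_s$. This proves Lemma 4.5. ∎

## C Training reaches stable points

Constants in this appendix may depend on $p,k$ and $(a_i,b_i)$.

**Smoothness.** The sublevel set $\{L\le L(\theta_0)+1\}$ lies in a ball around $\theta_0$ whose radius is independent of $d$. Enlarge this radius by $2$.

On the enlarged ball, a directional derivative of the squared loss is bounded by $C(1+|y|)$ times products of factors $1+|\langle f,H\rangle|$. By Lemma A.1(i), the first three derivatives of $L$ and of each $\mathcal E_s$ have operator norms at most some $\Lambda\ge1$ there. Take $\eta\le1/(2\Lambda)$.

**Reduction to the population.** Let $\bar\theta_\tau$ follow (3) with $L$ in place of $\hat L_\tau$ and with the same noise. We identify $\zeta_\tau$ with $(\zeta_\tau,0)$. Put $D_\tau=\bar\theta_{\tau+1}-\bar\theta_\tau$. Substituting $\nabla L(\bar\theta_\tau)=(\varsigma\zeta_\tau-D_\tau)/\eta$ in the smoothness inequality gives
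$$L(\bar\theta_{\tau+1})\le L(\bar\theta_\tau)-\frac{\|D_\tau\|^2}{4\eta}+\frac{\varsigma^2\|\zeta_\tau\|^2}{2\eta}.$$
Continue the recursion for $M$ extra steps, with $M$ fixed. With probability tending to one as $T\to\infty$, we have $\sum_{\tau<T+M}\varsigma^2\|\zeta_\tau\|^2\le2\eta$. On this event, induction keeps every iterate in the sublevel set, and
$$\sum_{\tau<T+M}\|D_\tau\|^2\le4\eta(L(\theta_0)+1)=C\varsigma^2T. \tag{S4}$$

A single-sample gradient has second moment at most $Cd^2$, so the batch error has second moment at most $C/\kappa$. While $\|\theta_\tau-\bar\theta_\tau\|\le1$, each step at most doubles this distance and adds the batch error. For fixed $T$, on the event above, the maximal distance thus tends to zero in probability as $\kappa\to\infty$, uniformly in $d$. It remains to show that $\bar\theta_{\tau^*}$ is stable.

**Flatness.** Almost surely, each $\Gamma_j^0$ is flat and $W$ is bounded. The population update is
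$$\Gamma_j\leftarrow\Gamma_j-\eta\lambda(\Gamma_j-\Gamma_j^0)+\eta\,\mathbb E[R\,\partial_jN\,H].$$
For fixed $T$ and fixed noise in the event above, Lemma A.1(iii) and induction show that all heads stay flat.

**Gradient and curvature.** Fix $\beta>0$ and write $\tau=\tau^*$. By (S4), Markov's inequality and Cauchy–Schwarz,
$$\max_{i\le M}\|\bar\theta_{\tau+i}-\bar\theta_\tau\|\le CM\varsigma/\sqrt\beta \tag{S5}$$
with probability at least $1-\beta-o(1)$. In particular, $\eta\|\nabla L(\bar\theta_\tau)\|\le\|D_\tau\|+\varsigma\|\zeta_\tau\|\to0$ in probability as $T\to\infty$.

Let $\mathsf A=\nabla^2L(\bar\theta_\tau)$. On the event (S5), Taylor's theorem gives
$$\bar\theta_{\tau+M}-\bar\theta_\tau=\sum_{i<M}(I-\eta\mathsf A)^{M-1-i}\big(\varsigma\zeta_{\tau+i}-\eta\nabla L(\bar\theta_\tau)\big)+O_{M,\beta}(\varsigma^2).$$
For large $T$, the sum therefore has norm at most $2CM\varsigma/\sqrt\beta$.

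Given $\tau$ and the past, this sum is Gaussian. If $\|P_-\Pi_w\|_{\rm op}>\delta$, its standard deviation in some direction is at least $\varsigma\delta(1+\eta\delta)^{M-1}$. The conditional probability of so small a norm is then at most
$$\frac{2CM}{\sqrt\beta\,\delta(1+\eta\delta)^{M-1}},$$
which is below $\beta$ for large $M$. These bounds are uniform in $d$, and $\beta$ is arbitrary. This proves Lemma 4.6. ∎

## D Consequences of stability

For fixed $p$, Gaussian concentration gives the following almost sure limits as $d\to\infty$:
$$\langle\Gamma_i^0,\Gamma_j^0\rangle\to\mathbf 1_{i=j},\qquad WW^\top\to I,$$
$$\langle\Gamma^0_j,C_s\Gamma_j^0\rangle+(WX_sW^\top)_{jj}\to\nu_s,\qquad \langle\Gamma_j^0,C_sC_{s'}\Gamma_j^0\rangle\to\mathsf G_{ss'}.$$
Call the initialization *typical* if $d\ge1/\delta$ and all these quantities are within $\delta$ of their limits.

Throughout this appendix, the initialization is typical and $\theta$ is $\delta$-stable. We fix an integer $J$, then take $p$ large, then $k$ large (for almost every sequence $(a_i,b_i)$), and then $\delta$ small. The constants $C$ and $C_J$ are now independent of $p,k,\delta$.

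For fixed $p$ and $k$, Lemma A.1(iii) applies along every sequence with $\delta\to0$. We may therefore move expectations of the functions of $(z,y)$ below between the true law and the surrogate, with uniformly small error.

Stability gives
$$\|\Gamma-\Gamma^0\|^2\le C\log p,\qquad \|w\|^2\le C/\mu,\qquad \|R\|_2+\|N\|_2\le C.$$
The covariance of $z$ under source $s$ is $G_s=(\langle\Gamma_i,C_s\Gamma_j\rangle)_{ij}+WX_sW^\top$. It satisfies
$$C^{-1}I\preceq G_s\preceq C(\log p)I,\qquad G_s\preceq CG_{s'},\qquad |\mathrm{Tr}\,G_s/p-\nu_s|\le Cp^{-1/3}. \tag{S6}$$

**Lemma D.1 (The readout represents polynomials).** *If $\Psi(z)$ is a polynomial of degree at most $J$ with $\|\Psi\|_2\le J$, there is $w'$ such that*
$$\|w'\|\le p^{C_J},\qquad \|N_{w'}-\Psi\|_4+\|\nabla N_{w'}-\nabla\Psi\|_4\le1/p .$$

*Proof.* Let $K_i(v,b)=\mathbb E\tanh^{(i)}(\sqrt v\,g+b)$ with $g\sim\mathcal N(0,1)$. Then $\partial_vK_i=K_{i+2}/2$.

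For fixed $i$, the bounded functions $b\mapsto\partial_v^lK_i(\nu,b)$ are linearly independent over distinct pairs $(l,\nu)$. Indeed, their $b$-derivatives have Fourier transforms $(-\varpi^2/2)^le^{-\nu\varpi^2/2}$ times a common factor that is nonzero on an interval.

Fix $M$. By taking a dual basis, there is a bounded function $\beta_i$ such that $F_i(v)=\mathbb E_b[\beta_i(b)K_i(v,b)]$ equals $1$ at every $\nu_s$ and has vanishing derivatives of orders $1,\dots,M$ there.

For a multi-index $\mathbf n$ with $|\mathbf n|=i$, Gaussian integration by parts gives
$$\mathbb E_{a,b}\big[p^{i/2}\mathrm{He}_{\mathbf n}(\sqrt p\,a)\,\beta_i(b)\tanh(a^\top z+b)\big]=z^{\mathbf n}F_i(\|z\|^2/p).$$
By (S6), the absolute values of the monomial coefficients of $\Psi$ sum to at most $p^{C_J}$. Summing the identity over monomials gives a weight $\beta(a,b)$ with $\mathbb E\beta^2\le p^{C_J}$ for large $p$.

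Under source $s$, the variable $\|z\|^2/p-\nu_s$ is $O(p^{-1/3})$ in every fixed $L^r$. So $\mathbb E_{a,b}[\beta\tanh(a^\top z+b)]$ and its gradient approximate $\Psi$ and $\nabla\Psi$ in $L^4$ with error $O_M(p^{C_J-M/3})$. Choose $M$ to make this $o(1/p)$.

Finally, set $w_i'=\beta(a_i,b_i)/\sqrt k$. Apply the strong law of large numbers to each of the finitely many monomials. The averages and their gradients converge locally uniformly in $z$ and are uniformly bounded, which proves the claim. ∎

**Lemma D.2 (Most heads are nearly unused).** *With $r=\lceil\log^2p\rceil$,*
$$\mathbb E\big[\|\nabla N\|^2+\|\nabla^2N\|^2\big]\le Cr^6.$$

*Proof.* Cauchy's estimate gives $\sup|\tanh^{(r)}|\le C\,r!$. We also have $\|w\|\le Ce^{r/2}$, and $k^{-1}\sum_i\|a_i\|^{2r}\le3^r$ for large $k$. Hence $\sup\|\nabla^rN\|\le(Cr)^r$.

Put $\tilde N(g)=N(G_s^{1/2}g)$ for $g\sim\mathcal N(0,I_p)$. By (S6), $\|\nabla^r\tilde N\|^2\le(Cr^3)^r$. Let $h_i$ be the squared $L^2$ norm of the degree-$i$ Hermite component of $\tilde N$. Then $\sum_ih_i\le C$ and
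$$\sum_ii^rh_i\le(2r)^r\sum_ih_i+2^r\,\mathbb E\|\nabla^r\tilde N\|^2\le(Cr^3)^r .$$
Hölder's inequality gives $\mathbb E[\|\nabla\tilde N\|^2+\|\nabla^2\tilde N\|^2]=\sum_ii^2h_i\le Cr^6$. Since $G_s\succeq C^{-1}I$, the same bound holds for $N$. ∎

**Lemma D.3 (Optimality conditions).** *Every polynomial $\psi(z)$ of degree at most $J$ with $\|\psi\|_2\le J$ satisfies*
$$\mathbb E^\circ R^2\le\mathbb E^\circ(y-\psi)^2+1/J, \tag{S7}$$
$$\|\mathbb E^\circ[R\,\psi\,H]\|\le1/J. \tag{S8}$$

*Proof.* The loss is $\mu$-strongly convex in $w$, so
$$\mathbb ER^2\le\mathbb E(y-N_{w'})^2+\mu\|w'\|^2+\delta^2/\mu .$$
Lemma D.1 and $\mu p^{C_J}\to0$ give (S7). We prove (S8) in four steps.

*Choice of a head.* The Hermite expansion and (S6) give $\mathbb E\|\nabla\psi\|^2\le C_J$. By Lemma D.2 and averaging, some $j$ satisfies
$$\mathbb E\big[(\partial_jN)^2+\|\nabla\partial_jN\|^2+(\partial_j\psi)^2\big]+\|\Gamma_j-\Gamma_j^0\|^2\le C_Jr^6/p. \tag{S9}$$
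Let $f$ be any matrix of unit norm. Let $\mathbf u$ be the parameter direction that adds $f$ to $\Gamma_j$, and let $\mathsf A=\nabla^2L(\theta)$.

*The head coordinates of $\mathsf A\mathbf u$ are small.* Put $\varepsilon_1=\|(I-\Pi_w)\mathsf A\mathbf u\|$. Let $\Gamma'$ be a unit direction in the heads, and put $z'=(\langle\Gamma_i',H\rangle)_i$. Then
$$\langle\Gamma',\mathsf A\mathbf u\rangle=\mathbb E\big[(\partial_jN\,\nabla N-R\,\nabla\partial_jN)^\top z'\,\langle f,H\rangle\big]+\lambda\langle\Gamma_j',f\rangle .$$
Let $Y=\|\partial_jN\,\nabla N-R\,\nabla\partial_jN\|$. By (S9) and Lemma D.2, $\|Y\|_1\le C_Jr^6/\sqrt p$. The bound on $\|w\|$ gives $\|Y\|_2\le Ce^r$. Hölder's inequality and Lemma A.1(i) now yield
$$\varepsilon_1\le\lambda+Cr^4\|Y\|_{r/(r-1)}\le\lambda+Cr^4\|Y\|_1^{1-2/r}\|Y\|_2^{2/r}.$$
So $\varepsilon_1\to0$ as $p\to\infty$.

*Stability bounds the mixed derivative.* By (S9), $z_j$ has bounded variance, so $\Psi=\psi z_j$ satisfies $\|\Psi\|_4\le C_J$. Take $w'$ from Lemma D.1, applied with a larger $J$, and put $\mathbf w=(w',0)$. Then
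$$\langle\mathbf w,\mathsf A\mathbf w\rangle=\mathbb EN_{w'}^2+\mu\|w'\|^2\le C_J.$$
Below, $O(\delta)$ hides constants that may depend on $p$ and $k$. Stability gives
$$\|P_-\mathsf A\mathbf u\|\le\varepsilon_1+O(\delta),\qquad \|\mathsf AP_-\mathbf w\|=O(\delta).$$
The operator $\mathsf A-\mathsf AP_-+\delta I$ is positive semidefinite, and $|\langle\mathbf u,\mathsf A\mathbf u\rangle|\le\varepsilon_1$. Cauchy–Schwarz for this operator gives
$$\langle\mathbf w,\mathsf A\mathbf u\rangle^2\le2C_J\varepsilon_1+O(\delta).$$
On the other hand,
$$\langle\mathbf w,\mathsf A\mathbf u\rangle=\mathbb E[N_{w'}\,\partial_jN\,\langle f,H\rangle]-\mathbb E[R\,\partial_jN_{w'}\,\langle f,H\rangle].$$
As $p\to\infty$, the first term vanishes by (S9). In the second, $\partial_jN_{w'}$ is within $1/p$ of $\psi+z_j\partial_j\psi$ in $L^4$. Also $\|z_j\partial_j\psi\|_4\to0$, by (S9) and Gaussian hypercontractivity. All these bounds are uniform in $f$. Hence $\|\mathbb E[R\psi H]\|\le1/(2J)$ for large $p$ and small $\delta$.

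*Transfer to the surrogate.* By Gaussian integration by parts, $f^\circ=\mathbb E^\circ[R\psi H]$ is a linear combination of the matrices $V_s$ and $C_s\Gamma_i$. Its coefficients are bounded for fixed $p$ and $k$, so it is flat as $\delta\to0$. Lemma A.1(iii) gives
$$\|f^\circ\|^2=\mathbb E[R\psi\langle f^\circ,H\rangle]+o(1)\le\|f^\circ\|/(2J)+o(1),$$
which proves (S8). ∎

## E Classification of stable points

Suppose Lemma 4.7 fails for some $\varepsilon$. For each $J$ we can then choose $p\ge J$, a first layer, $\delta\le p^{-2}$, a typical initialization and a $\delta$-stable point such that:

- (S6)–(S8) hold;
- the true and surrogate errors differ by at most $1/J$;
- the point has no $\varepsilon$-tied profile.

Let $J\to\infty$. We work entirely under the surrogate, omit the superscript $\circ$, and pass to subsequences freely. We show that the errors converge to a tied profile, which is a contradiction.

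### E.1 Test functions

Call a sequence of random variables $\psi$ *tame* if it can be approximated, to any fixed accuracy in $\limsup\|\cdot\|_8$, by polynomials in $z$ of bounded degree and bounded norm.

Let $\mathcal J=\{j:\|\Gamma_j-\Gamma_j^0\|\le1\}$. This set omits $O(\log p)$ heads, and $z_j$ has bounded variance for $j\in\mathcal J$. We have $\|\mathbb E[R\psi H]\|\le C\|\psi\|_4$. So (S7) and (S8) imply, for tame $\psi$,
$$\mathbb ER^2\le\mathbb E(y-\psi)^2+o(1),\qquad \|\mathbb E[R\psi H]\|+\max_{j\in\mathcal J}\|\mathbb E[R\psi z_jH]\|\to0. \tag{S10}$$

Along a subsequence, each distance $\|G_1^{-1/2}(G_s-G_{s'})G_1^{-1/2}\|$ either stays bounded or tends to infinity. Bounded distance is an equivalence relation on the sources. By (S6), whitening by another source changes the distances by at most a constant factor.

Fix a class $\mathcal A$ and a source $s_0\in\mathcal A$. For $s\in\mathcal A$, let $\hat t_s=\mathbb E_s[t\mid z]$, which is linear in $z$. Let $l_s(z)$ be the log-likelihood ratio of $\mathcal N(0,G_s)$ to $\mathcal N(0,G_{s_0})$. Put $Q=(\hat t_s,l_s)_{s\in\mathcal A}$.

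**Lemma E.1.** *Along a subsequence, the laws of $Q$ under the sources in $\mathcal A$ converge to mutually absolutely continuous limits. Moreover, $F(Q)\mathbf 1\{s\in\mathcal A\}$ is tame for every continuous $F$ of polynomial growth.*

*Proof.* Change coordinates so that $G_{s_0}=I$. Put $M_s=G_s-I$ and $D_s=\|M_s\|$. All $G_s$ now have eigenvalues in $[1/C,C]$.

Under $s_0$, the variable $l_s$ has mean $O(D_s^2)$ and variance $O(D_s^2)$. The coordinates of $Q$ are thus polynomials of degree at most two with bounded norm under $s_0$. Under any source $s$, their variances stay bounded and their means shift by $O(D_s)$. Hence $\|Q\|_r\le Cr(1+D_s)$ under source $s$.

In particular, for $s\in\mathcal A$ the laws of $Q$ have subsequential limits $\mathsf P_s$ with an exponential moment. The identity $\mathbb E_sF(Q)=\mathbb E_{s_0}[F(Q)e^{l_s}]$ passes to the limit for continuous, compactly supported $F$. So $\mathsf P_s=e^{l_s}\mathsf P_{s_0}$, which proves the first claim.

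Polynomials are dense in $L^8$ of any finite measure with an exponential moment. It is therefore enough to treat a polynomial $F$, of degree $h$ say. List the sources outside $\mathcal A$ as $s_1,s_2,\dots$, in increasing order of $D_{s_i}$. Define
$$Y_i=1-\frac{z^\top M_{s_i}z-\mathrm{Tr}\,M_{s_i}}{D_{s_i}^2},\qquad Y=\prod_iY_i^{(h+1)2^{i-1}} .$$
Under source $s$, the variable $Y_i$ has mean $1-\langle M_{s_i},M_s\rangle/D_{s_i}^2$ and standard deviation $O(1/D_{s_i})$. So $Y\to1$ in every $L^r$ on $\mathcal A$.

Under $s_i$, the variable $Y_i$ is $O(1/D_{s_i})$, the earlier ones are $O(D_{s_i})$, and the later ones are $O(1)$. By the choice of exponents, $Y=O(D_{s_i}^{-h-1})$ in every $L^r$, while $F(Q)=O(D_{s_i}^h)$. Thus the polynomial $F(Q)Y$ approximates $F(Q)\mathbf 1\{s\in\mathcal A\}$. ∎

### E.2 The readout is optimal on each source

Let $\hat q_s=\lim\mathbb E_s\hat t_s^2$. The variable $\hat t_s$ is linear in $(H,x)$, and $x$ is independent of $(t,H)$. Hence $\hat q_s\le q_s<1$.

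Define the smooth Lipschitz function $g_s(v)=\mathbb E\,\phi_s(v+\sqrt{1-\hat q_s}\,g)$, where $g\sim\mathcal N(0,1)$. Uniformly in $z$,
$$\mathbb E_s[y\mid z]=g_s(\hat t_s)+o(1),\qquad \mathbb E_s[\phi_s'(t)\mid z]=g_s'(\hat t_s)+o(1).$$
Also $\mathbb E\,g_s'(\sqrt{\hat q_s}\,g)=c_s\ne0$, so $g_s$ is not constant.

Up to $o(1)$, the conditional mean of $y$ given $z$ and the class $\mathcal A$ of the source is
$$N_{\mathcal A}=\frac{\sum_{s\in\mathcal A}\rho_se^{l_s}g_s(\hat t_s)}{\sum_{s\in\mathcal A}\rho_se^{l_s}} .$$
By Lemma E.1, the variable $\sum_{\mathcal A}N_{\mathcal A}\mathbf 1\{s\in\mathcal A\}$ is tame. The first part of (S10) and Pythagoras' theorem show that $N$ approaches it in $L^2$.

Take $\psi=F(Q)\mathbf 1\{s\in\mathcal A\}$, and put $v_s=\rho_s\mathbb E_s[R\psi]$. The vector $v$ is bounded and supported on $\mathcal A$. By the previous paragraph, $\sum_sv_s\to0$.

The heads that have barely moved provide more equations. For each source $s'$, define
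$$Z_{s'}=\frac1p\sum_{j\in\mathcal J}z_j\langle C_{s'}\Gamma_j^0,H\rangle .$$
Under source $s$, its mean is $p^{-1}\sum_{j\in\mathcal J}\langle\Gamma_j,C_sC_{s'}\Gamma^0_j\rangle$. This tends to $\mathsf G_{ss'}$, because $\|\Gamma-\Gamma^0\|^2=O(\log p)$. Its variance is $O(\log p/p)$, by Wick's formula and (S6).

By (S10), $\mathbb E[R\psi Z_{s'}]\to0$. Hence $\mathsf Gv\to0$.

For $s,s'\in\mathcal A$ we have $|\mathrm{Tr}(G_s-G_{s'})|/p=O(\log p/\sqrt p)$, so $\nu_s=\nu_{s'}$. Assumption 4.4 now gives $v\to0$. Choosing $F(Q)=g_s(\hat t_s)-N_{\mathcal A}$, we obtain
$$\mathbb E_s\big(g_s(\hat t_s)-N_{\mathcal A}\big)^2\to0,\qquad \mathbb E_s\big(g_s(\hat t_s)-N\big)^2\to0,\qquad \mathcal E_s\to e_s(\hat q_s). \tag{S11}$$

### E.3 Sources that share a rule are tied

Let $V_s^\perp=V_s-c_s\mathbb E_s[\hat t_sH]$. Under source $s$, the covariance of $H$ and $t$ given $z$ is $V_s^\perp/c_s$. Apply Gaussian integration by parts given $z$. With (S10) and (S11), this gives
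$$\sum_{s\in\mathcal A}\frac{\rho_s}{c_s}\,\mathbb E_s\big[F(Q)\,g_s'(\hat t_s)\big]\,V_s^\perp\to0 \tag{S12}$$
for every bounded continuous $F$.

The limit laws of $(\hat t_s)_{s\in\mathcal A}$ are centered Gaussian and mutually absolutely continuous. They therefore have a common support $\mathcal V$, which is a subspace of $\mathbb R^{\mathcal A}$. By (S11), Lemma E.1 and continuity,
$$g_s(v_s)=g_{s'}(v_{s'})\qquad\text{for all }v\in\mathcal V\text{ and }s,s'\in\mathcal A .$$
If some $v\in\mathcal V$ had $v_s\ne0=v_{s'}$, scaling $v$ would make $g_s$ constant. Hence either $\mathcal V=\{0\}$, or $\mathcal V$ is spanned by one vector $(\beta_s)$ with no zero entry.

Suppose $\mathcal V=\{0\}$. Then $g_s'(0)=c_s$ and $V_s^\perp=V_s+o(1)$, so (S12) gives $\sum_{s\in\mathcal A}\rho_sV_s\to0$. This is impossible, since that matrix has trace at least $\sqrt d/C$.

So there is a linear form $Y$ in $z$ such that $\hat t_s=\beta_sY+o(1)$ in $L^2$ under every source of $\mathcal A$. The function $\bar g(v)=g_s(\beta_sv)$ does not depend on $s$. Let $\sigma_s^2>0$ be the limiting variance of $Y$ under source $s$. Partition $\mathcal A$ according to the value of $\sigma_s$, and let $B$ be the part with value $\sigma$.

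For $s\in B$, we have $\beta_sc_s=\mathbb E\,\bar g'(\sigma g)=:\bar c\ne0$. Hence $g_s'(\beta_sv)/c_s=\bar g'(v)/\bar c$.

Since $\bar g'$ is nonzero on an interval, the signed measures $\bar g'\cdot\mathcal N(0,\sigma^2)$ are linearly independent for distinct $\sigma$. We can therefore choose a function $F$ of $Y$ that isolates $B$ in (S12). This gives
$$\sum_{s\in B}\rho_sV_s^\perp\to0 .$$

Write $\bar cY=\langle\Theta,H\rangle+o^\top x$, where the matrix $\Theta$ and the vector $o$ are bounded. For $s\in B$ we have $V_s^\perp=V_s-C_s\Theta+o(1)$. By (1), $\|\Theta-\Theta_B\|\to0$. Furthermore, for every $s\in B$,
$$\langle\Theta,V_s\rangle=\bar c\,c_s\,\mathbb E_s[\hat t_sY]\to\bar c^2\sigma^2,\qquad \langle\Theta,C_s\Theta\rangle+o^\top X_so\to\bar c^2\sigma^2 .$$
By (1), the $\rho$-weighted sums over $B$ of $\langle\Theta_B,V_s\rangle$ and $\langle\Theta_B,C_s\Theta_B\rangle$ agree. Hence $\|o\|\to0$, and $B$ is tied.

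Finally, $\hat q_s=\beta_s^2\sigma^2=\bar c^2\sigma^2/c_s^2=q_{s,B}$. By (S11), the errors converge to a tied profile. This contradiction proves Lemma 4.7. ∎

## F Training does not break symmetric ties

We prove Theorem 4.10(b). Condition on $(a_i,b_i)$, on the noise $(\zeta_\tau)$ and on $\tau^*$. Constants may depend on the fixed hyperparameters and the first layer.

**Truncation.** The empirical second-moment matrix of the readout features lies between $0$ and $I$. Therefore
$$\|w_{\tau+1}\|\le(1-\eta\mu)\|w_\tau\|+\eta\,\overline{|y|}+\varsigma\|\zeta_\tau\|,$$
where the bar denotes a batch average. By Chebyshev's inequality, all $T$ averages are bounded with high probability. The sum $\sum_\tau\varsigma^2\|\zeta_\tau\|^2$ has mean $\eta$. So $\max_\tau\|w_\tau\|$ is bounded in probability.

In the sample gradients, replace $w$ by a smooth, compactly supported function that equals $w$ on a large ball. This changes the run with arbitrarily small probability, so it suffices to treat the modified run.

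Regard $\vartheta=(w,\Gamma,\Gamma^0,W)$ as the state. Let $\mathbf g$ denote a single-sample gradient of the squared loss, or its first or second derivative in a unit direction of $\vartheta$. Lemma A.1(i) gives, uniformly in $\vartheta$ and in unit vectors $\mathbf v$,
$$\mathbb E\langle\mathbf g,\mathbf v\rangle^2\le C,\qquad \mathbb E\|\mathbf g\|^4\le Cd^4. \tag{S13}$$
The batch average of $\mathbf g$ thus has second moment at most $C(1+d^2/n)\le C$. Together with the weight decay, this keeps $\|\Gamma_\tau\|$ bounded in $L^2$, uniformly in $\tau$.

**The heads stay symmetric.** Suppose $\rho_s=\rho_{s'}$, and put $\Phi(\vartheta)=\langle\Gamma_j,P_s-P_{s'}\rangle/\sqrt d$. Let $\Phi_\tau(\vartheta)$ be the expected value of $\Phi$ at time $\tau^*$ when training on $\rho$ starts from $\vartheta$ at time $\tau$. The chain rule, (S13) and backward induction bound the gradient and the Hessian operator norm of $\Phi_\tau$ by $C^T$.

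Consider one step on the mixture $\rho$, from $\vartheta$ to $\vartheta^+$. Then $\mathbb E\,\Phi_{\tau+1}(\vartheta^+)=\Phi_\tau(\vartheta)$. Removing one summand from the batch gives a state that is independent of that sample. Taylor expansion at that state, (S13) and the Efron–Stein inequality give
$$\operatorname{Var}\Phi_{\tau+1}(\vartheta^+)\le C^Tn\big(n^{-2}+d^4n^{-4}\big)\le C^Td^{-2}.$$

Couple a batch from $\rho'$ with a batch from $\rho$ so that each sample differs with probability $O(\|\rho'-\rho\|)$. By (S13), the two updates differ by $O(\|\rho'-\rho\|^{1/2})$ in $L^2$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi_0(\vartheta_0)\le C^T/d$. Moreover, $\mathbb E\,\Phi_0(\vartheta_0)=0$. To see this, let $O$ be an orthogonal map that exchanges the subspaces of $s$ and $s'$ and fixes the others. The transformation
$$x_i\mapsto Ox_i,\qquad \xi\mapsto O\xi,\qquad \Gamma_j\mapsto O\Gamma_jO^\top,\qquad W\mapsto WO^\top$$
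preserves the law of the run on $\rho$ and changes the sign of $\Phi$.

Summing the increments of $\Phi_\tau(\vartheta_\tau)$ along the run on $\rho'$, we obtain
$$\|\Phi(\vartheta_{\tau^*})\|_2\le C^T\big(d^{-1}+\|\rho'-\rho\|\big)^{1/2}\to0. \tag{S14}$$

**Symmetric heads lose information.** Fix $s$ and let $B=\{s':\rho_{s'}=\rho_s\}$. By (S14), it suffices to treat bounded deterministic parameter sequences along which all the functionals $\Phi$ tend to zero. Write
$$\Gamma_j=\sum_{s'}\gamma_{js'}\frac{P_{s'}}{\sqrt d}+\Gamma_j',\qquad \langle\Gamma_j',P_{s'}\rangle=0\ \text{ for all }s'.$$
Then $z=\gamma Y+z'$, where $Y_{s'}=\langle P_{s'},H\rangle/\sqrt d$ and $z'=(\langle\Gamma_j',H\rangle)_j+Wx$. Pass to a subsequence along which $w$, $\gamma$ and the law of $(t,Y,z')$ under source $s$ converge. In the limit, the columns of $\gamma$ indexed by $B$ coincide.

By rotation invariance, $U_s$ and $V_s$ lie in the span of the projections $P_{s'}$. Hence $z'$ is uncorrelated with $(t,Y)$.

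The matrices $P_{s'}/\sqrt d$ are flat, so Lemma A.1(ii) applies. Given the task and the demonstrations, the cross-covariance of $(t,Y)$ and $z'$ tends to zero, and the covariance of $(t,Y)$ tends to a constant. Conditional characteristic functions then show that, in the limit, $(t,Y)$ is Gaussian and independent of $z'$.

In the limit, the coordinates $Y_{s'}$ with $s'\notin B$ are also independent of $(t,Y_B)$, where $Y_B=\sum_{s'\in B}Y_{s'}$. The limiting prediction is thus a function of $Y_B$ and of noise independent of $(y,Y_B)$. By (S3),
$$\operatorname{Cov}_s(t,Y_B)\to c,\qquad \operatorname{Var}_sY_B\to c^2+\frac{m\,n_s}{\alpha S}.$$
The limiting error is therefore at least $e\big(\alpha Sc^2/(\alpha Sc^2+mn_s)\big)$. This proves Theorem 4.10(b). ∎
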